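\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\tran}{\mathsf{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Covariance Loss by Coarse Rounding:\\ A Short Route to Private Synthetic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

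\begin{document}
\maketitle

\begin{abstract}
Boedihardjo, Strohmer and Vershynin showed that a random vector in the unit ball can be averaged over a few events with little loss of covariance, in any dimension. They used this to generate differentially private synthetic data in polynomial time. We give short, self-contained proofs of both results. The covariance loss theorem, at the optimal rate $1/\sqrt{\log k}$ for $k$ events, follows from a trace inequality and a deterministic rounding of the leading principal components. The same inequality gives the privacy theorem. For Boolean data, it suffices to group the records by a few random coordinates and to add noise to the size and the sum of each group.
\end{abstract}

\section{Introduction}

{\em ``There is safety in numbers''}, says the proverb. A classical device in data privacy takes it literally: split the records into groups and publish only the group averages. Averaging keeps the mean of the data but shrinks the covariance. How many groups does it take to keep the damage small? Boedihardjo, Strohmer and Vershynin \cite{BSV} discovered that the answer does not depend on the dimension, and they built an efficient private algorithm on this fact. Our aim is to show how little is needed to prove their results.

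\subsection{State of the art}

The proof in \cite{BSV} projects onto the leading principal components and passes to a fine net. With $k$ groups, it bounds the covariance loss by $O(\sqrt{\log\log k/\log k})$. The private version also requires private principal component analysis and a damping of small groups.

Jain, Sah and Sawhney \cite{JSS} reached the optimal rate $O(1/\sqrt{\log k})$ by randomized rounding and a case analysis. For Boolean vectors they gave a second, short argument, which rests on the pinning lemma.

The simplest general proof we know of is in a later paper of Boedihardjo, Strohmer and Vershynin \cite{BSV2}. It recasts the loss as an approximation problem for the kernel $\ip{X}{X'}$ on a product space. It solves that problem for unit vectors with random hyperplanes and Grothendieck's identity, and then reduces the ball to the sphere. For privacy, both \cite{JSS} and \cite{BSV2} refer back to the procedure of \cite{BSV} and omit the details.

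\subsection{Our contributions}

Our starting point is that the squared covariance loss is at most a {\em weighted average} of the mean squared errors in the principal directions. So we need only control each direction separately, and a very coarse rounding does that. The argument consists of Lemmas~\ref{lem: weighted} and~\ref{lem: rounding}, and its tools are the spectral theorem and a geometric series. Unlike \cite{BSV2}, it needs no random construction, no Grothendieck identity, no product space and no reduction to the sphere.

The remaining steps of \cite{BSV} also become shorter. Equipartition needs no monotonicity or merger lemma. Taylor's formula handles moments of order $d$, with the factor $\binom d2$ in place of $4^d$. Privacy needs neither private principal components nor damping.

\subsection{Private synthetic data}

Given true data $x_1,\ldots,x_n\in\{0,1\}^p$ and synthetic data $z_1,\ldots,z_m\in\{0,1\}^p$, the mean squared error of the $d$-dimensional marginals is
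$$
\err_d=\binom pd^{-1}\sum_{i_1<\cdots<i_d}\Big(\frac1n\sum_{\ell=1}^n x_\ell(i_1)\cdots x_\ell(i_d)-\frac1m\sum_{\ell=1}^m z_\ell(i_1)\cdots z_\ell(i_d)\Big)^2 .
$$

\begin{theorem}[Private synthetic Boolean data]\label{thm: private}
For $\e\in(0,1)$ and $n,m,p\ge1$, there is an $\e$-differentially private algorithm with input $x_1,\ldots,x_n\in\{0,1\}^p$ and output $z_1,\ldots,z_m\in\{0,1\}^p$ such that
$$
\E\err_d\lesssim\frac{2^d d^4}{\log(2+n\e/p)}+\frac1m\qquad\text{for all } d\le p/2.
$$
The algorithm does not depend on $d$. Its running time is polynomial in $n,p$ and linear in $m$.
\end{theorem}

For fixed $d$ the error tends to zero once $m\gg1$ and $n\gg p/\e$, which gives \cite[Theorem~1.1]{BSV}. The quantitative form \cite[Theorem~5.15]{BSV} follows too, because for $n\ge3$ and $\kappa\in(0,1)$,
\begin{equation}\label{eq: compare}
\frac1{\log(2+n\e/p)}\le\frac1{\kappa\log n}+\frac{2p}{n^{1-\kappa}\e}.
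\end{equation}
Indeed, the first term suffices if $n\e/p\ge n^\kappa$, and otherwise the second exceeds $2$. Theorem~\ref{thm: convex} treats data in a general convex set.

\subsection{Covariance loss}

We write $\Sigma_X$ for the covariance matrix of $X$ and $\norm{\cdot}_2$ for the Euclidean or Frobenius norm.

\begin{theorem}[Covariance loss]\label{thm: loss}
Let $X$ be a random vector in $\R^p$ with $\norm X_2\le1$ a.s., and let $k\ge2$. There is a sigma-algebra $\FF$, generated by a partition into at most $k$ events, such that $Y=\E[X|\FF]$ satisfies
$$
\norm{\Sigma_X-\Sigma_Y}_2\le\frac4{\sqrt{\log k}}.
$$
If the probability space is atomless, or is uniform on $n$ points with $k$ dividing $n$, one can take exactly $k$ events of probability $1/k$ each.
\end{theorem}

This contains \cite[Theorem~1.2]{BSV}. The rate is that of \cite{JSS}, and it is optimal by \cite[Proposition~3.14]{BSV}.

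\subsection{Related work}

Several ingredients are borrowed, and we reprove them where they are used. The inequality $\tr A^2\le\tr(AS)$ in Lemma~\ref{lem: weighted} is a rearrangement of \cite[Proposition~2.1]{BSV2}. Lattices in the leading principal subspace appear in \cite{BSV,JSS}. Our step is to read the inequality in the eigenbasis of $S$, where it shows that a coarse lattice is already enough. Allowing equal error in the large components and discarding the small ones resembles reverse water-filling in rate distortion theory \cite[Chapter~10]{CT}. Up to constants, Sudakov's inequality \cite[Chapter~7]{V} for the ellipsoid $S^{1/2}B_2^p$ could replace the rounding.

From \cite{BSV} we take the cutting procedure for equipartition, the use of an independent copy in tensorization, and the scheme of adding noise, projecting, sampling and rounding. Grouping by random coordinates comes from \cite{JSS}, although we do not need the pinning lemma to analyze it. Grouping by random hyperplanes, which we use only for non-Boolean private data, comes from \cite{BSV2}. We analyze it with the linear estimator of one-bit compressed sensing \cite{PV}. Perturbing counts and sums goes back to private $k$-means \cite{BDMN}. That $n\gg p/\e$ records suffice is stated in \cite[Theorem~7.1]{BSV2}.

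\subsection{Outline of the paper}

Section~\ref{s: prelim} fixes notation. Section~\ref{s: loss} proves Theorem~\ref{thm: loss} and extends it to higher moments. Section~\ref{s: anonymity} turns moment bounds into synthetic data, and Section~\ref{s: privacy} proves Theorem~\ref{thm: private}.

\section{Preliminaries}\label{s: prelim}

\subsection{Basic notation}

Logarithms are natural unless a base is shown, $\lesssim$ hides an absolute constant, and $B_2^p$ is the closed Euclidean unit ball. We ignore null sets. As in \cite{BSV}, algorithms work with real numbers, and they may diagonalize symmetric matrices and sample from standard distributions.

\subsection{Tensors}

For a tensor $T$, $\norm T_2$ is the Euclidean norm of its array of entries. The associated inner product satisfies $\ip{u_1\otimes\cdots\otimes u_d}{v_1\otimes\cdots\otimes v_d}=\prod_i\ip{u_i}{v_i}$. Replacing one factor at a time gives
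\begin{equation}\label{eq: lipschitz}
\norm{u^{\otimes d}-v^{\otimes d}}_2\le d\norm{u-v}_2\qquad\text{for } u,v\in B_2^p.
\end{equation}

\subsection{Differential privacy}

An algorithm is {\em $\e$-differentially private} if replacing one input record changes the probability of any set of outputs by a factor of at most $e^\e$. Further processing that does not access the data preserves this property.

We use the {\em Laplace mechanism} \cite[Theorem~3.6]{DR}. Suppose that replacing one record changes a vector-valued statistic by at most $\sigma\e$ in the $\ell^1$ norm. Then adding independent $\mathrm{Lap}(\sigma)$ variables to its coordinates makes it $\e$-differentially private. Here $\mathrm{Lap}(\sigma)$ has density $e^{-|x|/\sigma}/(2\sigma)$ and second moment $2\sigma^2$.

\section{Covariance loss}\label{s: loss}

Let $X$ take values in $B_2^p$. Let $\lambda_1\ge\cdots\ge\lambda_p\ge0$ be the eigenvalues of $S=\E XX^\tran$, with orthonormal eigenvectors $v_1,\ldots,v_p$. Then
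\begin{equation}\label{eq: eigenvalues}
\lambda_i=\E\ip X{v_i}^2,\qquad\sum_i\lambda_i\le1,\qquad\text{and hence}\quad\lambda_i\le1/i.
\end{equation}

\subsection{One direction at a time}

\begin{lemma}[Weighted error]\label{lem: weighted}
Let $\FF$ be a sigma-algebra and $Y=\E[X|\FF]$. Every $\FF$-measurable random vector $\hat X$ satisfies
$$
\norm{\Sigma_X-\Sigma_Y}_2^2\le\sum_i\lambda_i\E\ip{X-\hat X}{v_i}^2\le\max_i\E\ip{X-\hat X}{v_i}^2 .
$$
\end{lemma}

\begin{proof}
Since $\E X=\E Y$ and $\E XY^\tran=\E YY^\tran$, we have
$$
A:=\Sigma_X-\Sigma_Y=S-\E YY^\tran=\E(X-Y)(X-Y)^\tran .
$$
So $A$ and $S-A$ are positive semidefinite, and $\tr(A(S-A))\ge0$. That is,
$$
\norm A_2^2=\tr A^2\le\tr(AS)=\sum_i\lambda_i\E\ip{X-Y}{v_i}^2 .
$$
Conditional expectation minimizes the mean squared error, so replacing $Y$ by $\hat X$ can only increase each term. The last inequality holds because $\sum_i\lambda_i\le1$.
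\end{proof}

\subsection{Coarse rounding}

\begin{lemma}[Rounding]\label{lem: rounding}
For every integer $t\ge1$ there is a random vector $\hat X$ with at most $6^t$ values such that $\E\ip{X-\hat X}{v_i}^2\le1/t$ for all $i$.
\end{lemma}

\begin{proof}
For $i\le\min(t,p)$, round $\sqrt t\,\ip X{v_i}$ toward zero to an integer $q_i$, and put $\hat X=\sum_iq_iv_i/\sqrt t$. If $i\le t$, then $|\ip{X-\hat X}{v_i}|\le1/\sqrt t$. If $i>t$, then $\E\ip{X-\hat X}{v_i}^2=\lambda_i\le1/t$ by \eqref{eq: eigenvalues}. Finally, $\sum_i|q_i|\le\sum_iq_i^2\le t$, so the number of values of $\hat X$ is at most
\[
\#\{q\in\Z^t:\norm q_1\le t\}\le\sum_{q\in\Z^t}2^{t-\norm q_1}=2^t\Big(\sum_{j\in\Z}2^{-|j|}\Big)^t=6^t.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm: loss}}

If $k<12$, any partition works, since Lemma~\ref{lem: weighted} with $\hat X=0$ bounds the loss by $1$. Otherwise put $t=\lfloor\log_{12}k\rfloor\ge(\log k)/5$ and take $\hat X$ from Lemma~\ref{lem: rounding}. Its level sets form a partition into at most $6^t\le k$ events. By Lemma~\ref{lem: weighted}, the squared loss is at most $1/t\le5/\log k$. This proves the main part.

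For equipartition, cut pieces of probability $1/k$ from each level set until less than $1/k$ remains. Either assumption on the space makes this possible. The union $R$ of the remainders has probability at most $6^t/k\le2^{-t}\le1/t$. This probability is a multiple of $1/k$, so we can cut $R$ into such pieces too. The vector $\hat X\mathbf 1_{R^c}$ is constant on each of the $k$ pieces, and
$$
\E\ip{X-\hat X\mathbf 1_{R^c}}{v_i}^2\le\frac1t+\mathbb P(R)\le\frac2t\qquad\text{for all } i.
$$
By Lemma~\ref{lem: weighted}, the squared loss is at most $2/t\le10/\log k$. \qed

\begin{remark}[Where the $\log\log k$ went]
In \cite{BSV} the errors in the $t$ leading directions are added up. This calls for cells of small diameter in the leading subspace. Lemma~\ref{lem: weighted} averages the errors, so cells of constant diameter suffice.
\end{remark}

\subsection{Higher moments: tensorization}

\begin{proposition}[Tensorization]\label{prop: tensor}
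For every sigma-algebra $\FF$ and every $d\ge1$, the vector $Y=\E[X|\FF]$ satisfies
$$
\norm{\E X^{\otimes d}-\E Y^{\otimes d}}_2\le\binom d2\norm{\Sigma_X-\Sigma_Y}_2 .
$$
\end{proposition}

\begin{proof}
Both sides vanish for $d=1$, so let $d\ge2$. Put $Z=X-Y$. For $\theta\in[0,1]$ put $W=Y+\theta Z\in B_2^p$ and $f(\theta)=\E W^{\otimes d}$. Each term of $f'(0)$ has one factor $Z$ and $d-1$ factors $Y$. Since $\E[Z|\FF]=0$, we get $f'(0)=0$.

Each of the $d(d-1)$ terms of $f''(\theta)$ equals $\E Z\otimes Z\otimes W^{\otimes(d-2)}$ up to the order of the factors. If $(Z',W')$ is an independent copy of $(Z,W)$, its squared norm is
$$
\E\ip Z{Z'}^2\ip W{W'}^{d-2}\le\E\ip Z{Z'}^2=\norm{\E ZZ^\tran}_2^2=\norm{\Sigma_X-\Sigma_Y}_2^2 .
$$
Now use Taylor's formula $f(1)-f(0)=\int_0^1(1-\theta)f''(\theta)\,d\theta$.
\end{proof}

\section{Anonymity}\label{s: anonymity}

From now on the sample space is $\{1,\ldots,n\}$ with the uniform measure, and $X$ is a random record. Thus $X(\ell)=x_\ell$ for data in $B_2^p$. For Boolean data we set $X(\ell)=x_\ell/\sqrt p$, which lies in the cube $Q=p^{-1/2}[0,1]^p\subset B_2^p$. Conditioning on a partition replaces each record by the average of its group.

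\subsection{Bootstrapping and randomized rounding}

Any distribution whose moments are close to those of $X$ yields synthetic data.

\begin{lemma}[Sampling]\label{lem: sampling}
Let $u_1,\ldots,u_m$ be independent copies of a random vector $U\in B_2^p$, and let $T=\E X^{\otimes d}-\E U^{\otimes d}$.
\begin{enumerate}
\item[(a)] We have $\E\norm{\E X^{\otimes d}-\frac1m\sum_\ell u_\ell^{\otimes d}}_2^2\le\norm T_2^2+1/m$.
\item[(b)] Suppose the data are Boolean, $U\in Q$ and $d\le p/2$. Given the $u_\ell$, draw independent bits $z_\ell(i)$ with means $\sqrt p\,u_\ell(i)$. Then $\E\err_d\le2^d\norm T_2^2+1/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts we split the error into squared bias and variance. In (a) we average $m$ independent tensors of norm at most $1$, so the variance is at most $1/m$.

In (b), fix $i_1<\cdots<i_d$. The products $z_\ell(i_1)\cdots z_\ell(i_d)$, $\ell\le m$, are independent bits with mean $p^{d/2}\E U(i_1)\cdots U(i_d)$. So the corresponding term of $\err_d$ has expectation at most $p^d\,T(i_1,\ldots,i_d)^2+1/m$. Since $T$ is symmetric, the sum of $T(i_1,\ldots,i_d)^2$ over increasing tuples is at most $\norm T_2^2/d!$. It remains to note that $d!\binom pd\ge(p/2)^d$.
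\end{proof}

\subsection{Anonymous microaggregation}

\begin{corollary}[Anonymous synthetic Boolean data]
Let $k\ge2$ divide $n$. In polynomial time, one can split $n$ Boolean records into $k$ groups of size $n/k$ and, from the group averages alone, generate $z_1,\ldots,z_m\in\{0,1\}^p$ with $\E\err_d\lesssim2^dd^4/\log k+1/m$ for all $d\le p/2$.
\end{corollary}

\begin{proof}
The equipartition in Theorem~\ref{thm: loss} is computed by diagonalizing $S$, rounding and sorting. Apply Proposition~\ref{prop: tensor}, and then Lemma~\ref{lem: sampling}(b) with $U=Y$.
\end{proof}

\section{Differential privacy}\label{s: privacy}

The partition above depends on the data through the eigenvectors $v_i$. But Lemma~\ref{lem: weighted} does not require us to know them. A random $\hat X$ that is accurate on average in every fixed direction serves equally well.

\subsection{A partition that ignores the data}

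A {\em one-bit estimator} on a set $D\subset B_2^p$ is a random map $\xi:D\to\R^p$, each realization of which takes at most two values, such that
$$
\E\xi(x)=x\quad\text{and}\quad\E\ip{\xi(x)}v^2\le2\qquad\text{for all $x\in D$ and all unit vectors $v$.}
$$

{\bf Boolean data.} On $D=p^{-1/2}\{0,1\}^p$, choose a coordinate $J$ uniformly and put $\xi(x)=p\,x(J)\,e_J$. Then $\E\xi(x)=x$ and $\E\ip{\xi(x)}v^2=p\sum_jx(j)^2v(j)^2\le1$. This is the only case needed for Theorem~\ref{thm: private}.

{\bf General data.} On $D=B_2^p$, take a standard Gaussian vector $(g,g_0)\in\R^p\times\R$ and put
$$
\xi(x)=\sqrt{\pi/2}\,\sign(\gamma)\,g,\qquad\text{where}\quad\gamma=\ip gx+g_0\sqrt{1-\norm x_2^2}
$$
and $\sign0=1$. The variable $\gamma$ is standard normal. The centered vector $g-\gamma x$ is uncorrelated with $\gamma$, hence independent of it. Therefore $\E\xi(x)=\sqrt{\pi/2}\,(\E|\gamma|)\,x=x$. Also $\E\ip{\xi(x)}v^2=\pi/2$.

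\begin{lemma}[Oblivious partition]\label{lem: oblivious}
Let $\xi_1,\ldots,\xi_t$ be independent copies of a one-bit estimator on $D$. Their values split $D$ into $2^t$ cells, some possibly empty. Suppose $X$ takes values in $D$, and let $Y$ be its conditional expectation given its cell. Then $\E_\xi\norm{\Sigma_X-\Sigma_Y}_2^2\le2/t$.
\end{lemma}

\begin{proof}
The vector $\hat X=\frac1t\sum_j\xi_j(X)$ depends only on the cell of $X$. For each fixed value of $X$, independence gives $\E_\xi\ip{X-\hat X}{v_i}^2\le2/t$. The $\lambda_i$ and $v_i$ do not depend on the $\xi_j$, so the claim follows by averaging the first inequality of Lemma~\ref{lem: weighted}.
\end{proof}

\subsection{The algorithm and its privacy}

Suppose that $X$ takes values in a given closed convex set $K\subset B_2^p$. For Boolean data we take $K=Q$. Let $\pi_K$ be the Euclidean projection onto $K$; it is $1$-Lipschitz.

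Put $L=n\e/p$. If $L<4$, a constant output satisfies all the bounds we claim. So assume $L\ge4$ and set
$$
t=\lfloor\log_4L\rfloor,\qquad s=2^t\le\sqrt L,\qquad\sigma=\frac{4\sqrt p}{n\e}.
$$

\begin{algorithm}[H]
\caption{Private synthetic data from noisy counts and sums}\label{alg}
\begin{enumerate}
\item Draw the $s$ cells of Lemma~\ref{lem: oblivious}. Let $F_j$ be the set of $\ell$ such that $X(\ell)$ lies in cell $j$.
\item For every $j\le s$, including those with $F_j$ empty, compute $w_j=|F_j|/n$ and $a_j=\frac1n\sum_{\ell\in F_j}X(\ell)$. Form $w_j+\rho_j$ and $a_j+r_j$, where the $\rho_j$ and the coordinates of the $r_j$ are independent $\mathrm{Lap}(\sigma)$ variables.
\item Let $\bar w$ be a probability vector nearest to $w+\rho$ in $\ell^1$. Put $\bar y_j=\pi_K\big((a_j+r_j)/\bar w_j\big)$ if $\bar w_j>0$, and let $\bar y_j$ be a fixed point of $K$ otherwise.
\item Output independent samples $u_1,\ldots,u_m$ from the distribution that gives mass $\bar w_j$ to $\bar y_j$. For Boolean data, output their roundings $z_1,\ldots,z_m$ from Lemma~\ref{lem: sampling}(b) instead.
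\end{enumerate}
\end{algorithm}

The cells are drawn independently of the data, so it suffices to check privacy with the cells fixed. Record $\ell$ contributes $(1,X(\ell))/n$ to exactly one pair $(w_j,a_j)$, and this contribution has $\ell^1$ norm at most $2\sqrt p/n$. Replacing a record therefore changes $(w_j,a_j)_{j\le s}$ by at most $4\sqrt p/n=\sigma\e$. Thus Step~2 is the Laplace mechanism. The later steps use only its output, so Algorithm~\ref{alg} is $\e$-differentially private.

Since $s\le\sqrt n$, Steps 1--3 take time polynomial in $n$ and $p$, plus at most $s$ evaluations of $\pi_K$. Finding $\bar w$ is a linear program, and $\pi_Q$ just clips each coordinate. The cost of Step~4 is linear in $m$.

\subsection{Accuracy}

Let $y_j\in K$ be the average of $X$ on $F_j$, or any point of $K$ if $F_j$ is empty. Then $a_j=w_jy_j$ and $\E Y^{\otimes d}=\sum_jw_jy_j^{\otimes d}$. Noise may move the average of a small group a long way, but the small weight of that group compensates.

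\begin{lemma}[Stability]\label{lem: stability}
For every $d\ge1$,
$$
\Big\|\sum_jw_jy_j^{\otimes d}-\sum_j\bar w_j\bar y_j^{\otimes d}\Big\|_2\le4d\sum_j\big(|\rho_j|+\norm{r_j}_2\big).
$$
\end{lemma}

\begin{proof}
Since $w$ is a probability vector, $\norm{\bar w-(w+\rho)}_1\le\norm\rho_1$, and so $\norm{\bar w-w}_1\le2\norm\rho_1$. Since $\pi_K$ is $1$-Lipschitz and fixes $y_j$,
$$
\bar w_j\norm{\bar y_j-y_j}_2\le\norm{w_jy_j+r_j-\bar w_jy_j}_2\le|w_j-\bar w_j|+\norm{r_j}_2 .
$$
This holds trivially when $\bar w_j=0$. By the triangle inequality and \eqref{eq: lipschitz}, the norm in the lemma is at most
\[
\norm{w-\bar w}_1+d\sum_j\bar w_j\norm{\bar y_j-y_j}_2\le2(d+1)\norm\rho_1+d\sum_j\norm{r_j}_2 .\qedhere
\]
\end{proof}

Each of the $2s$ variables $|\rho_j|$ and $\norm{r_j}_2$ has second moment at most $2p\sigma^2=32/L^2$. Their sum therefore has second moment at most $128s^2/L^2\le128/L$. Proposition~\ref{prop: tensor} and Lemmas~\ref{lem: oblivious} and~\ref{lem: stability} now give
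\begin{equation}\label{eq: final}
\E_{\xi,\rho,r}\Big\|\E X^{\otimes d}-\sum_j\bar w_j\bar y_j^{\otimes d}\Big\|_2^2\lesssim\frac{d^4}t+\frac{d^2}L\lesssim\frac{d^4}{\log(2+L)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm: private}]
Privacy and running time were checked above. Condition on Steps 1--3 and apply Lemma~\ref{lem: sampling}(b) to the distribution in Step~4. Then take expectations and use \eqref{eq: final}.
\end{proof}

Using Lemma~\ref{lem: sampling}(a) in the last step gives the general version. By \eqref{eq: compare}, it contains \cite[Theorem~5.14]{BSV}. We ask that $K$ be closed only so that $\pi_K$, which is also used there, exists.

\begin{theorem}[Convex constraints]\label{thm: convex}
Let $K\subset B_2^p$ be closed and convex, and let $\e\in(0,1)$. There is an $\e$-differentially private algorithm with input $x_1,\ldots,x_n\in K$ and output $u_1,\ldots,u_m\in K$ such that, for all $d\ge1$,
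$$
\E\Big\|\frac1n\sum_{\ell=1}^nx_\ell^{\otimes d}-\frac1m\sum_{\ell=1}^mu_\ell^{\otimes d}\Big\|_2^2\lesssim\frac{d^4}{\log(2+n\e/p)}+\frac1m .
$$
The algorithm does not depend on $d$. Apart from at most $\sqrt n$ evaluations of $\pi_K$, its running time is polynomial in $n,p$ and linear in $m$.
\end{theorem}

\end{document}
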